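\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\sbf}{\mathbf{s}}
\newcommand{\ph}{\bm{\varphi}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\canc}{\overline{\mathrm{anc}}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Ccal}{\mathcal{C}}
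\newcommand{\Sanc}{\mathcal{S}_{\overline{G}}}
\newcommand{\Ssc}{\mathcal{S}_{\mathrm{scaling}}}

\title{A Short Proof of Identifiability\\ in Causal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal Component Analysis (CauCA) seeks to recover latent variables with a known causal graph from a nonlinear mixture. Its main theorem, due to Wendong et al., says that one intervention per node determines each variable up to mixing with its ancestors, and up to a scalar reparametrization when the interventions are perfect. We give a short, self-contained proof of both statements. The first comes from differentiating the vector of log-density ratios once. For the second, we multiply the ratios. This produces the law in which all nodes are intervened on at once, so the latent variables become independent. The equality case of the arithmetic--geometric mean inequality then separates all coordinates simultaneously. The proof needs no induction over the graph, no lemma on marginals, and no imported result on measure-preserving maps.
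\end{abstract}

\section{Introduction}
\label{sec:intro}

Nonlinear Independent Component Analysis (ICA) asks whether independent sources can be recovered from an unknown invertible mixture. With a single distribution they cannot~\cite{hp99}, but with several suitably different distributions they can~\cite{hst19}. Causal Representation Learning (CRL)~\cite{sch21} poses the same question for sources that influence one another.

Wendong et al.~\cite{cauca} isolated the case in which the causal graph is given, and named it \emph{Causal Component Analysis (CauCA)}. Their main theorem~\cite[Thm.~4.2]{cauca} describes what one intervention per node identifies, with no parametric restriction on the mixing or on the causal mechanisms. Their proof traverses the graph twice. A forward induction shows that each recovered variable is a function of the true variable and its ancestors. A backward induction then removes the ancestors, using a lemma on marginals of triangular maps and a lemma of Brehmer et al.~\cite[Lemma~2]{brehmer} on families of measure-preserving maps.

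Neither traversal is needed if all regimes are used together. Two models that explain the same data have the same density ratios. \emph{Differentiating} these ratios shows that the map between the models is triangular. When the interventions are perfect, \emph{multiplying} them shows that this map sends a product law to a product law. An averaging argument shows that a map with both properties acts coordinatewise.

\paragraph{Structure and Contributions.}
Notation is fixed in \S\ref{sec:prelim} and the model in \S\ref{sec:setting}. The results are stated in \S\ref{sec:theory}, the origins of the ideas are traced in \S\ref{sec:related}, and \S\ref{sec:discussion} discusses their scope. Complete proofs are in App.~\ref{app:proofs}. The paper offers:
\begin{itemize}
\item an elementary proof of both parts of the CauCA theorem, with no added hypothesis (Thm.~\ref{thm:main});
\item as a by-product, a proof in a few lines that $d-1$ interventions suffice for $d$ independent sources (Prop.~\ref{prop:ica}), which is also a result of~\cite{cauca}.
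\end{itemize}

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Notation.}
Let $G$ be a directed acyclic graph on $[d]=\{1,\dots,d\}$, numbered so that $j<i$ for every arrow $j\to i$. We write $\pa(i)$ for the parents of $i$, and $\canc(i)$ for the set consisting of $i$ and its ancestors. The Jacobian matrix of a map $\hb$ is $D\hb=(\partial_jh_i)_{i,j}$. Unless another measure is named, ``a.e.'' refers to Lebesgue measure. A law, or its density, has \emph{full support} if every nonempty open set has positive probability.

\paragraph{Causal Bayesian networks and interventions.}
A causal Bayesian network (CBN)~\cite{pearl} attaches to each node a conditional density $p_i(z_i\mid\zb_{\pa(i)})$, called its mechanism. A stochastic intervention on $i$ swaps $p_i$ for another conditional density $\tilde p_i(z_i\mid\zb_{\pa(i)})$, which is allowed to ignore some parents. The intervention is \emph{perfect} if $\tilde p_i$ ignores all of them. The observational law $\PP^0$ and the law $\PP^i$ after intervening on $i$ have densities
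\begin{equation}\label{eq:factor}
p^0=\prod_{j=1}^d p_j,
\qquad\qquad
p^i=\tilde p_i\prod_{j\neq i}p_j .
\end{equation}
As in the proofs of~\cite{cauca}, these factorizations are read pointwise.

\section{Problem Setting}
\label{sec:setting}

We use the model class of~\cite[\S3]{cauca}. Intervention targets are known, so each regime can be labelled by its target. Regimes beyond one per node play no role and are discarded.

\begin{definition}[Latent CBN]
A \emph{latent CBN} on $G$ consists of a $\Ccal^1$-diffeomorphism $\fb:\RR^d\to\RR^d$ and laws $\PP^k$ of the form~\eqref{eq:factor}, each with full support and a differentiable density $p^k$. The law observed in regime $k$ is the pushforward $\fb_*\PP^k$.
\end{definition}

A second latent CBN on $G$ is written $(\fb',(\QQ^k)_k)$, with densities $q^k$ and mechanisms $q_i,\tilde q_i$.

\begin{definition}[Identifiability]
Two latent CBNs with the same graph and targets are \emph{equivalent} if $\fb_*\PP^k=\fb'_*\QQ^k$ in every regime $k$. A class of models is \emph{identifiable up to} a set of maps $\mathcal S$ if
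\[
\ph:=\fb'^{-1}\circ\fb
\]
belongs to $\mathcal S$ for every equivalent pair in the class.
\end{definition}

The two sets of interest are
\begin{align*}
\Sanc&=\{\hb \text{ a $\Ccal^1$-diffeomorphism of }\RR^d:\ \text{each $h_i$ is a function of }\zb_{\canc(i)}\},\\
\Ssc&=\{\zb\mapsto(h_1(z_1),\dots,h_d(z_d)):\ \text{each $h_i$ is a diffeomorphism of }\RR\}.
\end{align*}

\section{Theory}
\label{sec:theory}

\subsection{Identifiability of CauCA}

The following condition, \cite[Asm.~4.1]{cauca}, asks that an intervention change the mechanism almost everywhere to first order.

\begin{assumption}[Interventional discrepancy]\label{asm:disc}
For each intervened node $i$ and a.e.\ $\zb\in\RR^d$, both sides below are defined and
\[
\frac{\partial}{\partial z_i}\ln \tilde p_i(z_i\mid\zb_{\pa(i)})\;\neq\;\frac{\partial}{\partial z_i}\ln p_i(z_i\mid\zb_{\pa(i)}).
\]
\end{assumption}

\begin{theorem}[{\cite[Thm.~4.2]{cauca}}]\label{thm:main}
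Consider two equivalent latent CBNs on $G$, each with an observational regime and one stochastic intervention per node. Suppose that the first satisfies Asm.~\ref{asm:disc}.
\begin{itemize}
\item[(i)] Whether the interventions are perfect or imperfect, $\ph\in\Sanc$.
\item[(ii)] If the interventions in both models are perfect, then $\ph\in\Ssc$.
\end{itemize}
Thus CauCA is identifiable up to $\Sanc$, and up to $\Ssc$ under perfect interventions.
\end{theorem}

Both parts use the ratios $p^i/p^0=\tilde p_i/p_i$, in which the Jacobian factor of a change of variables cancels. Part (i) is the chain rule applied to their logarithms. Part (ii) starts from the identity
\begin{equation}\label{eq:all}
p^0\,\prod_{i=1}^d\frac{p^i}{p^0}\;=\;\prod_{i=1}^d\tilde p_i .
\end{equation}
The left side transforms as a density, so equivalent models also agree in the unobserved regime where every node is intervened on. For perfect interventions the right side is a product of univariate densities, and the graph has disappeared. What remains is the following known fact, for which we give a direct proof.

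\begin{lemma}\label{lem:product}
Let $u_1,\dots,u_d,v_1,\dots,v_d$ be probability densities on $\RR$ with full support. Let $\ph$ be a $\Ccal^1$-diffeomorphism of $\RR^d$ whose Jacobian is everywhere lower triangular. If
\begin{equation}\label{eq:prod}
\prod_{i=1}^d u_i(z_i)=|\det D\ph(\zb)|\,\prod_{i=1}^d v_i(\varphi_i(\zb))\qquad\text{a.e.},
\end{equation}
then $\ph\in\Ssc$.
\end{lemma}

The reason is that the $d$ quantities $v_i(\varphi_i)|\partial_i\varphi_i|/u_i$ have product one, while each has expectation at most one under the density $\prod_iu_i$. The arithmetic--geometric mean (AM--GM) inequality then forces all of them to equal one. So~\eqref{eq:prod} splits into $d$ scalar equations, which can be integrated. Tab.~\ref{tab:compare} sets this argument beside the original.

\begin{table}[ht]
\centering
\caption{\textbf{The two proofs of Thm.~\ref{thm:main}, step by step.}}
\label{tab:compare}
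\smallskip\small
\begin{tabular}{p{3.0cm}p{5.9cm}p{4.6cm}}
\toprule
\textbf{Task} & \textbf{Proof in \cite[App.~B.2]{cauca}} & \textbf{Proof in App.~\ref{app:proofs}}\\
\midrule
Obtain $\ph\in\Sanc$ & Forward induction, differentiating one mechanism at a time & One chain rule and one matrix inverse\\
\addlinespace
Split the density equation & Backward induction, integrating out later nodes and cancelling earlier ones by a lemma on marginals & Identity~\eqref{eq:all} and AM--GM\\
\addlinespace
Remove the ancestors & Appeal to \cite[Lemma~2]{brehmer} & One scalar integration\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
As in~\cite{cauca}, perfectness in (ii) is a property of the model class, and it is needed in both models. For the graph $1\to2$, the shear $\ph(\zb)=(z_1,z_1+z_2)$ turns a model with perfect interventions into an equivalent one whose second intervention is imperfect. Asm.~\ref{asm:disc}, by contrast, is needed in only one of the two models.
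\end{remark}

\subsection{Special Case: ICA}

When $G$ has no arrows, the observational law is already a product. Identity~\eqref{eq:all} is then unnecessary, and the interventions serve only to make $D\ph$ triangular. Triangularity does not constrain the last row, so one intervention can be dropped.

\begin{proposition}[{\cite[Prop.~4.6]{cauca}}]\label{prop:ica}
Let $G$ have no arrows. Consider two equivalent latent CBNs with an observational regime and single-node interventions on $d-1$ distinct nodes. If the first satisfies Asm.~\ref{asm:disc}, then $\ph\in\Ssc$.
\end{proposition}

\section{Related Work}
\label{sec:related}

\paragraph{Causal representation learning.}
The closest work is~\cite{cauca}, to which the model, the assumption and both identifiability statements are due. We know of no simpler proof of Thm.~\ref{thm:main} in the later literature, which has mostly broadened the setting. Li et al.~\cite{li24} give graphical criteria for disentanglement that allow latent confounding. Yao et al.~\cite{yao25} derive identifiability from abstract invariance properties, whose definition builds in a counterpart of Asm.~\ref{asm:disc}. Unknown graphs are handled in~\cite{vk23,varici24} with two perfect interventions per node.

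\paragraph{Density ratios and graph-structured Jacobians.}
Cancelling the Jacobian determinant between two regimes is standard in nonlinear ICA~\cite{hst19} and is also the first step in~\cite{cauca}. The transformation rule for gradients of log-ratios underlies the score-based approach of Var{\i}c{\i} et al.~\cite{varici24,varici25}. The matrices used in our proof of (i) form the incidence algebra of the ancestor order. Lachapelle et al.~\cite{lach24} use closure of graph-structured matrices under products and inverses to study partial disentanglement. Our proof of (i) is the calculation of~\cite{cauca} written in these terms. Identities like~\eqref{eq:all} are known as a means of predicting unseen combinations of interventions~\cite{bravo23,varici25}. Here the unseen combination is used to prove identifiability.

\paragraph{Triangular transport.}
Lemma~\ref{lem:product} is a special case of the uniqueness of the Knothe--Rosenblatt map~\cite{rosenblatt,knothe,bkm05}, which is usually proved one coordinate at a time. We do not invoke that result. Xi and Bloem-Reddy~\cite{xi23} use triangular transport to obtain identifiable generative models. The passage from triangular to coordinatewise maps also occurs in Montagna and Locatello~\cite{ml26}, for observed causal variables, and in Cao et al.~\cite{cao26}, for paired data. The latter also work with factors that have unit mass along one coordinate, like the functions $w_i$ below. Applying AM--GM to the diagonal of a triangular Jacobian is an idea from Knothe's proof of the Brunn--Minkowski inequality~\cite{knothe} and Gromov's proof of the isoperimetric inequality~\cite{gromov}. Our contribution is to combine it with~\eqref{eq:all} to prove Thm.~\ref{thm:main}(ii).

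\section{Discussion}
\label{sec:discussion}

\paragraph{Limitations.}
\textbf{(i) Scope:} We keep the known graph and known targets of~\cite{cauca}, and do not revisit its results on multi-node interventions or its lower bounds.
\textbf{(ii) Mixed designs:} The AM--GM step treats all nodes together. If only some interventions are perfect, the right side of~\eqref{eq:all} need not be a product of univariate densities, and our argument gives only part (i).

\paragraph{The role of each hypothesis.}
Modularity makes each density ratio a function of one node and its parents. Discrepancy makes the Jacobian of the log-ratios invertible, which gives triangularity. Perfectness makes the variables independent under the joint intervention. In this way the causal case and the ICA case reduce to the same lemma, and differ only in where the product law comes from.

\clearpage
\appendix
\begin{center}{\LARGE APPENDIX}\end{center}

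\section*{Overview}
\begin{itemize}
\item Apps.~\ref{app:lemma} and~\ref{app:main} together form the whole proof of Thm.~\ref{thm:main}.
\item App.~\ref{app:ica} treats the ICA case.
\end{itemize}

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:product}}
\label{app:lemma}

\begin{proof}
Since $D\ph$ is triangular, invertible and continuous, each $\partial_i\varphi_i$ is nowhere zero and has constant sign. Let $F_i$ be the distribution function of $u_i$. Let $H_i$ be the distribution function of $v_i$ if that sign is positive, and one minus it otherwise. Both are continuous and strictly monotone. Put
\[
w_i(\zb):=v_i(\varphi_i(\zb))\,|\partial_i\varphi_i(\zb)| .
\]
Let the $i$-th coordinate $t$ vary, with the other coordinates $\zb_{-i}$ fixed. The substitution $y=\varphi_i(t,\zb_{-i})$ gives
\begin{equation}\label{eq:half}
\int_{-\infty}^{z_i}w_i(t,\zb_{-i})\,dt\le H_i(\varphi_i(\zb)),
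\qquad
\int_{z_i}^{\infty}w_i(t,\zb_{-i})\,dt\le 1-H_i(\varphi_i(\zb)).
\end{equation}

Let $\mu$ be the law with density $\prod_iu_i(z_i)$, and define $a_i(\zb):=w_i(\zb)/u_i(z_i)$ for $\mu$-a.e.\ $\zb$. By~\eqref{eq:prod} and triangularity, $\prod_ia_i=1$ holds $\mu$-a.e. By~\eqref{eq:half}, integrating first over $z_i$, we have $\int a_i\,d\mu\le1$. Hence, by AM--GM,
\[
1=\int\Bigl(\prod_{i=1}^d a_i\Bigr)^{1/d}d\mu\;\le\;\int\frac1d\sum_{i=1}^d a_i\,d\mu\;\le\;1 .
\]
Equality in AM--GM forces $a_1=\dots=a_d=1$, $\mu$-a.e.

By Fubini's theorem, for $\mu$-a.e.\ $\zb$ we therefore have $w_i(t,\zb_{-i})=u_i(t)$ for a.e.\ $t$ with $u_i(t)>0$. For such $\zb$, the two integrals in~\eqref{eq:half} are at least $F_i(z_i)$ and $1-F_i(z_i)$ respectively, so
\[
H_i(\varphi_i(\zb))=F_i(z_i).
\]
Both sides are continuous and $\mu$ has full support, so this holds for every $\zb$. Thus $\varphi_i(\zb)=H_i^{-1}(F_i(z_i))$ is a function of $z_i$ alone. This function is $\Ccal^1$ with nonvanishing derivative, and it is onto $\RR$ because $\ph$ is onto $\RR^d$. It is therefore a diffeomorphism of $\RR$.
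\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}
\label{app:main}

\begin{proof}
Equivalence means that $\ph_*\PP^k=\QQ^k$ for each $k$. By the change of variables formula and the continuity of both sides,
\begin{equation}\label{eq:cov}
p^k=(q^k\circ\ph)\,|\det D\ph|\qquad\text{on }\RR^d .
\end{equation}
Let $\Omega$ be the open set on which all $p^k$ are positive. Its complement is null, because the logarithms in Asm.~\ref{asm:disc} are defined a.e. By~\eqref{eq:cov}, all $q^k$ are positive on the open set $\ph(\Omega)$. Define differentiable maps $\rb:\Omega\to\RR^d$ and $\sbf:\ph(\Omega)\to\RR^d$ by
\[
r_i:=\ln\frac{p^i}{p^0}=\ln\frac{\tilde p_i}{p_i},
\qquad\qquad
s_i:=\ln\frac{q^i}{q^0}=\ln\frac{\tilde q_i}{q_i}.
\]
The determinant in~\eqref{eq:cov} cancels in each ratio, so
\begin{equation}\label{eq:ratio}
\rb=\sbf\circ\ph\qquad\text{on }\Omega .
\end{equation}

\textbf{Proof of (i): differentiate.}
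Let $\Acal$ be the linear space of $d\times d$ matrices $M$ with $M_{ij}=0$ whenever $j\notin\canc(i)$. Its elements are lower triangular. It contains the identity, and it is closed under products because ancestry is transitive. It therefore contains the inverse of each of its invertible elements, since $M^{-1}$ is a polynomial in $M$ by the Cayley--Hamilton theorem.

The functions $r_i$ and $s_i$ involve only node $i$ and its parents, so $D\rb$ and $D\sbf$ take values in $\Acal$. By Asm.~\ref{asm:disc}, for a.e.\ $\zb$ the diagonal of $D\rb(\zb)$ has no zero entry, so $D\rb(\zb)$ is invertible. At such a point, the chain rule $D\rb(\zb)=D\sbf(\ph(\zb))\,D\ph(\zb)$ shows that $D\sbf(\ph(\zb))$ is invertible too, and
\[
D\ph(\zb)=D\sbf(\ph(\zb))^{-1}\,D\rb(\zb)\in\Acal .
\]
By continuity, $D\ph(\zb)\in\Acal$ for every $\zb\in\RR^d$. That is, $\partial_j\varphi_i\equiv0$ for $j\notin\canc(i)$, and so $\ph\in\Sanc$.

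\medskip
\textbf{Proof of (ii): multiply.}
Multiply the case $k=0$ of~\eqref{eq:cov} by the $d$ identities $\tilde p_i/p_i=(\tilde q_i/q_i)\circ\ph$ given by~\eqref{eq:ratio}. All observational mechanisms cancel. Since the interventions are perfect, what remains is
\[
\prod_{i=1}^d\tilde p_i(z_i)=|\det D\ph(\zb)|\,\prod_{i=1}^d\tilde q_i(\varphi_i(\zb))\qquad\text{on $\Omega$, hence a.e.}
\]
Each $\tilde p_i$ has full support: if it gave no mass to an open interval $I\neq\emptyset$, then $\PP^i$ would give none to $\{\zb:z_i\in I\}$. The same holds for $\tilde q_i$. By (i), $D\ph$ is lower triangular. Lemma~\ref{lem:product} now gives $\ph\in\Ssc$.
\end{proof}

\subsection{Proof of Prop.~\ref{prop:ica}}
\label{app:ica}

\begin{proof}
Number the intervened nodes $1,\dots,d-1$, and define $\Omega$ and $r_i,s_i$ for $i<d$ as in App.~\ref{app:main}. The set $\Omega$ is open and dense, since each $p^k$ is continuous with full support. As $G$ has no arrows, $r_i$ and $s_i$ involve only their $i$-th argument. Differentiating $r_i=s_i\circ\ph$ gives
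\[
\partial_ir_i(\zb)\,\mathbf e_i=\partial_is_i(\ph(\zb))\,\nabla\varphi_i(\zb)\qquad(\zb\in\Omega,\ i<d),
\]
where $\mathbf e_i$ is the $i$-th standard basis vector. By Asm.~\ref{asm:disc}, the left side is nonzero a.e.\ on $\Omega$. So for $i<d$, the gradient $\nabla\varphi_i$ is a multiple of $\mathbf e_i$ on a dense set, and hence everywhere by continuity. Thus $D\ph$ is lower triangular. The case $k=0$ of~\eqref{eq:cov} is~\eqref{eq:prod} with the fully supported densities $u_i=p_i$ and $v_i=q_i$, so Lemma~\ref{lem:product} gives $\ph\in\Ssc$.
\end{proof}

\end{document}
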